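\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Oh}{\mathcal O}
\newcommand{\jet}{\mathbf j}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Ret}{\operatorname{Ret}}

\title{Saturation and a hidden variational principle for Hermite interpolation
in Riemannian normal coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which curves are approximated beyond the nominal order by piecewise Hermite
interpolation in Riemannian normal coordinates. The answer has two parts.

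First, these curves are the critical points of an energy, although the method involves no
optimization. Consider any odd degree $2m-1\ge3$, any smooth complete Riemannian manifold
and any curve of class $C^{m-1}$. On uniform sample plans of step $h$, the error is
$\Oh(h^{2m})$ if and only if the curve is in $W^{2m,\infty}$. It is $o(h^{2m})$ if and only
if the curve is critical for an explicit Lagrangian built from the squared distance. In
degree three, these curves are exactly the Riemannian cubics.

Second, for data sampled from a smooth curve, the cubic method stays within $\Oh(h^5)$ of
the acceleration-minimizing interpolant. We compute the leading term. It determines the
dependence on the base point and yields a corrected curve that is within $\Oh(h^6)$ of the
minimizer and needs one exponential per evaluation.

On the Stiefel manifold with its canonical metric, we classify the curves for which the
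cubic method has error $o(h^5)$ and show that they are reproduced exactly.
\end{abstract}

\section{Introduction}
Let $f:[0,1]\to\M$ be a curve on a Riemannian manifold whose locations and velocities are
known at the instants $i/k$, $i=0,\ldots,k$. Zimmermann \cite{Z} interpolates such data one
subinterval at a time. The Riemannian logarithm sends the two samples to the tangent space
at one of them, a cubic Hermite polynomial is fitted there, and the Riemannian exponential
maps it back. For smooth $f$, this \emph{quasi-cubic} curve has error $\Oh(h^4)$, where
$h=1/k$.

In a vector space, only the cubic polynomials do better. On a manifold there is no evident
substitute for them. A curve that is cubic in the normal coordinates at one point is in
general not cubic in those at a neighboring point, and the method changes its coordinates
on every subinterval. The \emph{saturation problem} for the method reads:
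\begin{quote}
Find all $C^1$ curves $f:[0,1]\to\M$ whose quasi-cubic interpolation error is $o(h^4)$.
\end{quote}
A different generalization of cubic polynomials is given by the \emph{Riemannian cubics}
\cite{NHP}. These are the critical curves of the energy $\int|D\dot g|^2dt$, where $D$ is
the covariant derivative, and they solve
\begin{equation}\label{eq:cubic}
 D^3\dot g+R(D\dot g,\dot g)\dot g=0 .
\end{equation}
Computing them means solving a nonlinear boundary value problem. The quasi-cubic method was
designed as an inexpensive alternative that makes no attempt to minimize acceleration. We
show that the Riemannian cubics are nevertheless the answer to the above problem.

\subsection{Original contributions}
(1) We solve the saturation problem in every odd degree $2m-1\ge3$, assuming only the
regularity $C^{m-1}$ that is needed to sample the data. In the cubic case, the maximal error
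$e_k(f)$ on $k$ equal subintervals satisfies
\[
 \limsup_{k\to\infty}k^4e_k(f)=
 \begin{cases}
 \frac1{384}\,\|D^3\dot f+R(D\dot f,\dot f)\dot f\|_{L^\infty},& f\in W^{4,\infty},\\
 \infty,&\text{otherwise.}
 \end{cases}
\]
In every degree, the operator that appears on the right is an Euler--Lagrange operator
(Theorems \ref{thm:var} and \ref{thm:sat}). In degree five, it is not that of the usual
Riemannian quintics.

\smallskip\noindent
(2) For the cubic method, we determine what happens at the next order.
\begin{enumerate}[(i)]
\item For smooth $f$, the interpolant differs from the acceleration-minimizing one by an
explicit term of order $h^5$, up to $\Oh(h^6)$ (Theorem \ref{thm:close}).
\item It was observed in \cite[\S5.3, \S6]{Z} that centering the coordinates at the other
sample point hardly affects the result. For smooth $f$, we show that the effect is
$\Oh(h^5)$, and of exactly this order wherever $\dot f$ and $D\dot f$ span a plane of
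nonzero sectional curvature. The effect can be used to approximate the minimizer to order
$h^6$ (Corollaries \ref{cor:center} and \ref{cor:correct}).
\item On compact normal homogeneous spaces, and on manifolds whose sectional curvatures
never vanish, an error $o(h^5)$ forces exact reproduction (Theorem \ref{thm:gap}).
\item If a retraction replaces the exponential, all Riemannian cubics keep their error
$o(h^4)$ if and only if the two maps agree through order four (Theorem \ref{thm:ret}).
\end{enumerate}

\subsection{Related work}
The available error analyses give upper bounds. The passage of errors from the tangent space
to the manifold is estimated in \cite{Z} and, under a lower curvature bound, by Jacobsson,
Vandebril, Van der Veken and Vannieuwenhoven \cite{JVVV}. Fourth-order convergence is proved
by S\'eguin and Kressner \cite{SK} for a de Casteljau scheme with retractions, by Jensen and
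Zimmermann \cite{JZ} for two Stiefel retractions, and by Hardering and Wirth \cite{HW} for
variational cubic splines. Combining such bounds shows only that two interpolants are
$\Oh(h^4)$ apart. We are not aware of an inverse or saturation theorem for any of these
methods.

Explicit substitutes for Riemannian cubics have been studied before. On the rotation group,
Park and Ravani \cite{PR} and Kang and Park \cite{KP} use cubic polynomials in exponential
coordinates as approximate minimizers of the angular acceleration. Theorem \ref{thm:close}
gives the order and the leading term of such an approximation on every complete manifold.
Noakes \cite{N} approximates nearly geodesic cubics in $SO(3)$ by elementary functions.
Zhang and Noakes \cite{ZN} compare the generalized de Casteljau curve with the Riemannian
cubic and modify it to reduce the discrepancy.

Two of our tools are classical. Saturation of piecewise polynomials in linear spaces, and
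the idea of mixing partitions to prove it, can be found in \cite{Gaier} and
\cite[Ch.~12]{DL}. The new difficulty here is that the approximating family changes with
the subinterval. Taylor expansions of the squared distance go back at least to Synge
\cite{Synge}, and Lemma \ref{lem:N} is a routine expansion of this kind.

\subsection{Organization}
Section \ref{sec:var} defines the method and derives the variational principle. Section
\ref{sec:sat} contains the saturation theorem, and Section \ref{sec:close} the comparison
with the minimizer. Section \ref{sec:stiefel} treats exact reproduction and retractions,
with column-orthogonal matrices as the main use case. Section \ref{sec:ex} works out an
example, and Section \ref{sec:concl} concludes.

\subsection{Notational specifics}
Throughout, $\M$ is a smooth, complete, finite-dimensional Riemannian manifold. The
curvature tensor is signed so that $\langle R(X,Y)Y,X\rangle=K(X,Y)|X\wedge Y|^2$, where $K$
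is the sectional curvature. Along a curve $f$, we write
\[
 v=\dot f,\qquad a=Dv,\qquad b=D^2v,\qquad \kappa=\langle R(a,v)v,a\rangle .
\]
Constants $C$ and $\Oh$-terms may depend on $\M$, $f$ and $m$, but not on the subinterval.
The step $h$ is always assumed to be sufficiently small.

We cover $f([0,1])$ by finitely many charts on which $(q,y)\mapsto\Log_q y$ is smooth with
invertible $y$-differential. Every short piece of $f$ then lies well inside one chart, and
differences of points are taken in that chart. Regularity classes such as $W^{2m,\infty}$
refer to charts or, equivalently, to an embedding of $\M$ in a Euclidean space.

\section{A variational principle for normal coordinates}\label{sec:var}
\subsection{The Euclidean case}
Let $I=[t_0,t_1]$ have length $h$ and let $x\in W^{2m,\infty}(I)$ be vector-valued. Let
$\gamma$ be the polynomial of degree at most $2m-1$ that matches $x,\ldots,x^{(m-1)}$ at
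both ends. The integral representation of divided differences \cite[Ch.~5]{DL} gives
\begin{equation}\label{eq:peano}
 x(t)-\gamma(t)=\frac{(t-t_0)^m(t-t_1)^m}{(2m)!}\int_IB_t(\rho)\,x^{(2m)}(\rho)\,d\rho ,
\end{equation}
where $B_t$ is a B-spline with $\int_IB_t=1$ and $0\le B_t\le2m/h$.

Suppose that $u\in C^4(I)$ and $\dot u$ vanish at both ends. By Rolle's theorem, each
component of $u,\dot u,\ddot u,u^{(3)}$ has a zero. Hence, componentwise,
\begin{equation}\label{eq:rolle}
 \|u^{(i)}\|_\infty\le h^{3-i}\|u^{(4)}\|_{L^1}\le h^{4-i}\|u^{(4)}\|_\infty,
 \qquad 0\le i\le3 .
\end{equation}

\subsection{Transfer to the manifold setting}
Fix $m\ge2$ and $\theta\in[0,1]$, and let $f\in C^{m-1}([0,1],\M)$. On a subinterval $I$,
choose the center $q=f(t_0+\theta h)$, set $x=\Log_q\circ f$, and let $\gamma$ be the
Hermite polynomial of $x$ in $T_q\M$. The interpolant is
\[
 c_\theta=\Exp_q\circ\,\gamma .
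\]
The method of \cite{Z} is the case $m=2$, $\theta=1$. We denote by $e_k(f)$ the maximum of
$\dist(f(t),c_\theta(t))$ over all $t$ in all subintervals $[i/k,(i+1)/k]$. Both $x$ and
$\gamma$ are $\Oh(h)$ on $I$, and $d(\Exp_q)_0$ is the identity. Therefore
\begin{equation}\label{eq:dist}
 \dist(f(t),c_\theta(t))=(1+\Oh(h))\,|x(t)-\gamma(t)| .
\end{equation}

Formula \eqref{eq:peano} suggests looking at the \emph{normal derivatives}
\[
 N_jf(s)=\frac{\partial^j}{\partial t^j}\Big|_{t=s}\Log_{f(s)}f(t)\ \in T_{f(s)}\M .
\]
For a curve $y$ in a chart, write $\jet y=(y,\dot y,\ldots,y^{(2m-1)})$. By the chain rule,
\begin{equation}\label{eq:chain}
 \frac{d^{2m}}{dt^{2m}}\Log_qy(t)=d(\Log_q)_y\bigl[y^{(2m)}-F(q;\jet y)\bigr].
\end{equation}
Here $F$ is a sum of multilinear terms $A(q,y)(y^{(i_1)},\ldots,y^{(i_l)})$ with smooth
coefficients, where $l\ge2$, all $i_\nu\ge1$, and $i_1+\cdots+i_l=2m$. Since $d(\Log_q)_q$
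is the identity, we obtain
\begin{equation}\label{eq:frozen}
 N_{2m}y=y^{(2m)}-F(y;\jet y),\qquad c_\theta^{(2m)}=F(q;\jet c_\theta).
\end{equation}
Thus the interpolant solves the equation $N_{2m}y=0$ with the first argument of $F$ frozen
at $q$. The first formula defines $N_{2m}f$ almost everywhere for $f\in W^{2m,\infty}$. It
also shows that solutions of $N_{2m}f=0$ in this class are smooth.

The first five normal derivatives are computed in Appendix \ref{app}.

\begin{lemma}\label{lem:N}
For a smooth curve $f$, we have $N_1f=v$, $N_2f=a$, $N_3f=b$ and
\[
 N_4f=Db+R(a,v)v,\qquad N_5f=D(N_4f)-Wf,
\]
where
\begin{equation}\label{eq:W}
 Wf=2R(v,a)a+\tfrac43R(v,b)v+(\nabla_vR)(v,a)v .
\end{equation}
Moreover, $\langle Wf,v\rangle=2\kappa$.
\end{lemma}

\subsection{The energy behind the method}
By Lemma \ref{lem:N}, $N_4f=0$ is equation \eqref{eq:cubic}. The reason is that all normal
derivatives of even order are variational. Define
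\begin{equation}\label{eq:L}
 L_mf=-\frac14\,\partial_s^m\partial_t^m\dist\bigl(f(s),f(t)\bigr)^2\Big|_{s=t}.
\end{equation}
This depends only on the derivatives of $f$ up to order $m$. In a Euclidean space it equals
$\frac12|f^{(m)}|^2$.

Consider a variation $f_\epsilon$ of a smooth curve $f$, supported in $(0,1)$, with
variation field $V$. For $s$ near $t$, set $w(s,t)=\langle\Log_{f(s)}f(t),V(s)\rangle$. The
gradient of $\dist(\cdot,y)^2$ at $q$ is $-2\Log_qy$. Therefore
\[
 \partial_\epsilon\big|_{0}\dist\bigl(f_\epsilon(s),f_\epsilon(t)\bigr)^2=-2w(s,t)-2w(t,s).
\]
Write $w_{i,j}$ for the restriction of $\partial_s^i\partial_t^jw$ to the diagonal. Then
$\partial_\epsilon|_0L_mf_\epsilon=w_{m,m}$. Each $w_{i,j}$ has compact support, and its
derivative is $w_{i+1,j}+w_{i,j+1}$. Hence $\int w_{i+1,j}=-\int w_{i,j+1}$, and $m$
applications of this rule give $\int w_{m,m}=(-1)^m\int w_{0,2m}$. Finally,
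$w_{0,2m}=\langle N_{2m}f,V\rangle$. This proves the first part of the following theorem.
The two explicit Lagrangians are computed in Appendix \ref{app}.

\begin{theorem}\label{thm:var}
For a smooth curve $f$ and a variation supported in $(0,1)$,
\[
 \frac{d}{d\epsilon}\Big|_{0}\int_0^1L_mf_\epsilon\,dt
 =(-1)^m\int_0^1\langle N_{2m}f,V\rangle\,dt .
\]
Thus $f$ is critical for $\int L_m$ if and only if $N_{2m}f=0$. Moreover,
\[
 L_2f=\tfrac12|a|^2,\qquad L_3f=\tfrac12|b|^2-\tfrac32\langle R(a,v)v,a\rangle .
\]
\end{theorem}

\section{Saturation}\label{sec:sat}
We now show that $N_{2m}f$ governs the error, with no a priori smoothness assumption beyond
the existence of the data.

\begin{theorem}\label{thm:sat}
Let $m\ge2$, $\theta\in[0,1]$ and $f\in C^{m-1}([0,1],\M)$.
\begin{enumerate}[(i)]
\item If $f\in W^{2m,\infty}$, then
$\displaystyle\lim_{k\to\infty}k^{2m}e_k(f)=\frac{\|N_{2m}f\|_{L^\infty}}{4^m(2m)!}$.
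\item If $e_k(f)=\Oh(k^{-2m})$, then $f\in W^{2m,\infty}$.
\item We have $e_k(f)=o(k^{-2m})$ if and only if $f$ is smooth and critical for $\int L_m$.
For $m=2$, this means that $f$ is a Riemannian cubic.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On a subinterval, $f(t)-q=\Oh(h)$. By \eqref{eq:chain} and \eqref{eq:frozen},
\[
 x^{(2m)}=N_{2m}f+\Oh(h)\quad\text{almost everywhere}.
\]
The maximum of $|t-t_0|^m|t-t_1|^m$ on $I$ is $h^{2m}/4^m$, attained at the midpoint. Hence
\eqref{eq:peano} and \eqref{eq:dist} bound the upper limit by the claimed value.

For the lower limit, let $t^*$ be a Lebesgue point of $N_{2m}f$. Evaluate \eqref{eq:peano}
at the midpoint of a subinterval that contains $t^*$. Since $\int B_t=1$ and
$0\le B_t\le2m/h$, the integral tends to $N_{2m}f(t^*)$ as $k\to\infty$. So the lower limit
is at least $|N_{2m}f(t^*)|/(4^m(2m)!)$, and this holds for almost every $t^*$.

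\smallskip
(ii) \emph{Step 1: mixing the sample plans.} We claim that every interval
$S=[z,z+\delta]\subset[0,1]$ with $\delta\le1/8$ lies in a subinterval of a uniform plan
whose step satisfies $4\delta\le h\le16\delta$.

By reflection we may assume $z\le1/2$. Let $k_0=\lfloor1/(8\delta)\rfloor$. For
$k_0\le k\le2k_0$, the step $1/k$ is in the required range and $k\delta\le1/4$. It therefore
suffices to find such a $k$ for which the fractional part of $kz$ is at most $3/4$. If
$k_0z\le3/4$, take $k=k_0$. Otherwise the numbers $kz$ traverse a range of length
$k_0z>3/4$ in steps of at most $1/2$. They can neither stay in one component of
$(3/4,1)+\mathbb Z$ nor jump from one component to another. So one of them lies outside this
set, and the claim follows.

\emph{Step 2: gaining one derivative.} Embed $\M$ in a Euclidean space and let $\omega(\eta)$
be the modulus of smoothness of $f$ of order $2m$ in the maximum norm. We claim that for
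$1\le\alpha<2m$,
\begin{equation}\label{eq:gain}
 f\in C^\alpha\quad\Longrightarrow\quad\omega(\eta)=\Oh\bigl(\eta^{\min(2m,\alpha+1)}\bigr).
\end{equation}
On any subinterval $I$, the $C^\alpha$-norm of $x=\Log_q\circ f$ is uniformly bounded. Its
Taylor polynomial $T$ of degree $\lfloor\alpha\rfloor\le2m-1$ has bounded derivatives and
satisfies $|x-T|\le Ch^\alpha$. By hypothesis and \eqref{eq:dist}, $|x-\gamma|\le Ch^{2m}$.
Markov's inequality, applied to the polynomial $\gamma-T$, gives
\[
 |\gamma^{(i)}|\le Ch^{-(i-\alpha)_+}\quad\text{on }I .
\]
Now differentiate $c_\theta=\Exp_q\circ\,\gamma$ exactly $2m$ times. Because
$\gamma^{(2m)}=0$, every remaining term is bounded by a product
$C|\gamma^{(i_1)}|\cdots|\gamma^{(i_l)}|$ with $l\ge2$, $i_\nu\ge1$ and $\sum i_\nu=2m$. We
have
\[
 \sum_\nu(i_\nu-\alpha)_+\le(2m-1-\alpha)_+ .
\]
Indeed, a single positive summand is at most $2m-1-\alpha$, and two or more add up to at
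most $2m-2\alpha\le2m-1-\alpha$. Consequently
$|c_\theta^{(2m)}|\le Ch^{-(2m-1-\alpha)_+}$.

A difference $\Delta_\eta^{2m}f(z)$ involves only points of $[z,z+2m\eta]$. By Step 1, they
lie in one subinterval $I$ whose length is comparable to $\eta$. Hence
\[
 |\Delta_\eta^{2m}f(z)|\le4^m\max_I|f-c_\theta|+\eta^{2m}\max_I|c_\theta^{(2m)}|
 \le C\eta^{\min(2m,\alpha+1)},
\]
which proves \eqref{eq:gain}.

\emph{Step 3: iteration.} We use two standard facts \cite[Ch.~2, \S\S8--9]{DL}. If
$\omega(\eta)=\Oh(\eta^\beta)$ with a non-integer $\beta\in(0,2m)$, then $f\in C^\beta$. If
$\omega(\eta)=\Oh(\eta^{2m})$, then $f\in W^{2m,\infty}$. Starting from $f\in C^1$,
implication \eqref{eq:gain} yields successively
$f\in C^{3/2},C^{5/2},\ldots,C^{2m-1/2}$. One more application gives $f\in W^{2m,\infty}$.

\smallskip
(iii) By (i) and (ii), the error is $o(k^{-2m})$ exactly if $f\in W^{2m,\infty}$ and
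$N_{2m}f=0$ almost everywhere. Such a curve is smooth by \eqref{eq:frozen}, and Theorem
\ref{thm:var} applies.
\end{proof}

\begin{remark}
The bound in (ii) cannot be restricted to an arbitrary subsequence. A real piecewise cubic of
class $C^1$ with a single knot at $1/2$ has $e_k=0$ for all even $k$.
\end{remark}

\section{Comparison with the acceleration-minimizing interpolant}\label{sec:close}
From now on $m=2$, unless stated otherwise. Let $g$ minimize $\int_I|D\dot g|^2dt$ among all
$H^2$ curves on $I$ with the same end points and end velocities as $f$. On a complete
manifold, a minimizer exists, and every minimizer is smooth and solves \eqref{eq:cubic}
\cite{GGP}.

\subsection{The leading term}
\begin{theorem}\label{thm:close}
Let $f:[0,1]\to\M$ be smooth, let $I=[t_0,t_0+h]\subset[0,1]$ and write $t=t_0+\tau h$.
Uniformly in $t_0$ and in $\tau,\theta\in[0,1]$,
\begin{equation}\label{eq:close}
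 c_\theta(t)-g(t)=\frac{h^5}{120}\,\tau^2(1-\tau)^2(\tau+2-5\theta)\,Wf(t_0)+\Oh(h^6),
\end{equation}
with $W$ as in \eqref{eq:W}. If $f$ is a Riemannian cubic, then $g=f|_I$ for small $h$, and
\begin{equation}\label{eq:five}
 \lim_{k\to\infty}k^5e_k(f)=\beta_\theta\|Wf\|_{L^\infty},\qquad
 \beta_\theta=\max_{0\le\tau\le1}\frac{\tau^2(1-\tau)^2|\tau+2-5\theta|}{120}>0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a priori bounds.} Comparison with $f$ gives $\int_I|D\dot g|^2\le Ch$. Hence
$|\dot g|\le|\dot f(t_0)|+\int_I|D\dot g|\le C$. So $g$ stays within distance $Ch$ of
$f(t_0)$, and $\int_I|\ddot g|^2\le Ch$ in the chart. By Lemma \ref{lem:N} and
\eqref{eq:frozen}, $g^{(4)}=F(g;\jet g)$. The form of $F$ and the bound on $\dot g$ imply
\[
 |g^{(4)}|\le C\bigl(1+|\ddot g|^2+|g^{(3)}|\bigr).
\]
Applying \eqref{eq:rolle} to $g-f$, we find
\[
 \|(g-f)^{(3)}\|_\infty\le C\|(g-f)^{(4)}\|_{L^1}\le Ch\bigl(1+\|(g-f)^{(3)}\|_\infty\bigr).
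\]
For small $h$, the last term can be absorbed. Then $\|(g-f)^{(4)}\|_{L^1}\le Ch$, and
\eqref{eq:rolle} gives
\begin{equation}\label{eq:apriori}
 g=f+\Oh(h^4),\qquad \jet g=\jet f+\Oh(h).
\end{equation}
Applying \eqref{eq:rolle} to $x-\gamma$ shows likewise that $\jet c_\theta=\jet f+\Oh(h)$.

\emph{Step 2: the derivative of $F$ with respect to the center.} We claim that every smooth
curve $y$ satisfies
\begin{equation}\label{eq:dF}
 \partial_qF(y;\jet y)\,\dot y=-Wy .
\end{equation}
At a given time $s$, both sides depend only on $\jet y(s)$. We may thus assume that $y$ is a
cubic polynomial in the normal coordinates at $y(s)$. Then $N_4y(s)=N_5y(s)=0$, and
\eqref{eq:chain} and \eqref{eq:frozen} give
\[
 N_4y(t)=F(y(s);\jet y(t))-F(y(t);\jet y(t)).
\]
The derivative of the right-hand side at $t=s$ is $-\partial_qF(y;\jet y)\dot y$. Since
$N_4y(s)=0$, the derivative of the left-hand side at $s$ is the covariant one. It equals
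$Wy(s)$ by Lemma \ref{lem:N}. This proves \eqref{eq:dF}.

\emph{Step 3: the difference.} Let $u=c_\theta-g$ and $s=t_0+\theta h$. Then $u$ and
$\dot u$ vanish at both ends of $I$, and
\[
 u^{(4)}=F(f(s);\jet c_\theta)-F(g;\jet g).
\]
By Step 1, this is $\Oh(h)$. So \eqref{eq:rolle} improves the estimate of the jets to
$\jet c_\theta-\jet g=\Oh(h^2)$. Moreover, $f(s)-g(t)=(s-t)\dot f(t_0)+\Oh(h^2)$. With
\eqref{eq:apriori} and \eqref{eq:dF}, it follows that
\begin{align*}
 u^{(4)}(t)&=F(f(s);\jet g(t))-F(g(t);\jet g(t))+\Oh(h^2)\\
 &=(t-s)\,Wf(t_0)+\Oh(h^2).
\end{align*}
The polynomial $\frac{h^5}{120}\tau^2(1-\tau)^2(\tau+2-5\theta)$ has double zeros at both
ends, and its fourth $t$-derivative is $h(\tau-\theta)=t-s$. Subtracting its product with
$Wf(t_0)$ from $u$ and applying \eqref{eq:rolle} proves \eqref{eq:close}.

Finally, let $f$ be a Riemannian cubic. Then $f$ and $g$ solve the same equation and have
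bounded jets. Therefore
\[
 \|(g-f)^{(4)}\|_\infty\le C\|\jet g-\jet f\|_\infty\le Ch\|(g-f)^{(4)}\|_\infty .
\]
For small $h$ this forces $g=f|_I$, and \eqref{eq:five} follows from \eqref{eq:close}.
\end{proof}

\subsection{The choice of the center}
Subtracting \eqref{eq:close} for $\theta=1$ from \eqref{eq:close} for $\theta=0$ gives
\begin{equation}\label{eq:asym}
 c_0(t)-c_1(t)=\frac{h^5}{24}\,\tau^2(1-\tau)^2\,Wf(t_0)+\Oh(h^6).
\end{equation}
Together with the last assertion of Lemma \ref{lem:N}, this quantifies the asymmetry of the
method.

\begin{corollary}\label{cor:center}
For smooth $f$,
\[
 \max_{t\in I}\dist(c_0(t),c_1(t))=\frac{h^5}{384}\,|Wf(t_0)|+\Oh(h^6).
\]
If $v$ and $a$ are linearly independent at $t_0$, then
$|Wf|\ge2|K(v,a)|\,|v\wedge a|^2/|v|$ there. In particular, the order five is exact if
$K(v,a)\ne0$.
\end{corollary}

No fixed center removes the polynomial factor in \eqref{eq:close}. However, \eqref{eq:asym}
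shows that two runs of the method measure the vector $Wf$, so that it can be subtracted.

\begin{corollary}\label{cor:correct}
Let $f$ be smooth, let $q=f(t_1)$ and write $c_1=\Exp_q\circ\,\gamma$. With $\bar t$ the
midpoint of $I$, set $\xi=\Log_q(c_0(\bar t))-\gamma(\bar t)$ and
\[
 c_*(t)=\Exp_q\Bigl(\gamma(t)+\tfrac{16}{5}\,\tau^2(1-\tau)^2(3-\tau)\,\xi\Bigr).
\]
Then $c_*$ interpolates the Hermite data and $\max_I\dist(c_*,g)=\Oh(h^6)$.
\end{corollary}

\begin{proof}
The added term has double zeros at both ends. At distance $\Oh(h)$ from the center, the
differentials of $\Exp_q$ and $\Log_q$ differ from the identity by $\Oh(h)$. So
\eqref{eq:asym} gives $\xi=h^5Wf(t_0)/384+\Oh(h^6)$, and
\[
 c_*-c_1=\frac{h^5}{120}\,\tau^2(1-\tau)^2(3-\tau)\,Wf(t_0)+\Oh(h^6).
\]
By \eqref{eq:close} with $\theta=1$, this equals $g-c_1+\Oh(h^6)$.
\end{proof}

\subsection{Computational effort}
Constructing $c_*$ requires the tangent space data of $c_0$ and $c_1$, plus one exponential
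and one logarithm. Evaluating it requires one exponential, as for $c_1$. The curvature tensor
is never evaluated and no equation is solved. Note that $c_*$ is a sixth-order approximation
of the minimizer $g$. Its distance from $f$ remains of order four where $N_4f\ne0$.

\section{Exact reproduction and column-orthogonal matrices}\label{sec:stiefel}
Let $G$ be a compact Lie group with a bi-invariant metric and let $H$ be a closed subgroup.
Write $\mathfrak g=\mathfrak h\oplus\mathfrak p$ for the orthogonal splitting of the Lie
algebra. With the quotient metric, $G/H$ is a \emph{compact normal homogeneous space}. The
Stiefel manifold
\[
 St(n,r)=\{U\in\R^{n\times r}\mid U^TU=I_r\}=O(n)/O(n-r)
\]
with its canonical metric is of this type \cite{EAS}, as are the Grassmann manifolds and the
orthogonal groups.

We recall the standard formulas \cite[Ch.~3]{CE}. The geodesics through the coset $H$ are
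$\exp(tX)H$ with $X\in\mathfrak p$, and
\begin{equation}\label{eq:oneill}
 \langle R(X,Y)Y,X\rangle=\tfrac14|[X,Y]_{\mathfrak p}|^2+|[X,Y]_{\mathfrak h}|^2 .
\end{equation}
Let $\tilde f$ be a horizontal lift of $f$ to $G$, and let
$Z=\tilde f^{-1}\dot{\tilde f}\in\mathfrak p$. Vector fields along $f$ correspond to curves
$Y$ in $\mathfrak p$, and $DY=\dot Y+\frac12[Z,Y]_{\mathfrak p}$.

\subsection{No convergence order beyond five}
\begin{theorem}\label{thm:gap}
Assume that either
\begin{enumerate}[(a)]
\item no sectional curvature of $\M$ vanishes, or
\item $\M=G/H$ is a compact normal homogeneous space, with the origin chosen at $f(0)$.
\end{enumerate}
Then every $f\in C^1([0,1],\M)$ falls under exactly one of the following cases.
\begin{enumerate}[(1)]
\item The curve is not a Riemannian cubic, and $\limsup k^4e_k(f)>0$.
\item The curve is a Riemannian cubic, and $k^5e_k(f)$ has a finite positive limit.
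\item We have $e_k(f)=0$ for all large $k$.
\end{enumerate}
Case (3) occurs exactly if
\begin{equation}\label{eq:flat}
 f(t)=\Exp_{f(0)}(tX_1+t^2X_2+t^3X_3),
\end{equation}
where the $X_i$ are collinear in case (a) and are commuting elements of $\mathfrak p$ in
case (b).
\end{theorem}

\begin{proof}
By Theorem \ref{thm:sat} and \eqref{eq:five}, a curve that falls under neither (1) nor (2)
is a Riemannian cubic with $Wf\equiv0$. We show that such a curve has the form
\eqref{eq:flat}, and that every curve of that form satisfies (3).

Lemma \ref{lem:N} gives $\kappa\equiv0$. In case (a), this means $v\wedge a=0$, so that
$R(a,v)v=0$. In case (b), the symmetric operator $R(\cdot,v)v$ is positive semidefinite, and
again $R(a,v)v=0$. In both cases, \eqref{eq:cubic} reduces to $D^3v=0$.

(a) In a parallel frame, $v=A_0+tA_1+t^2A_2$ with constant vectors $A_i$. Then
\[
 0=v\wedge a=A_0\wedge A_1+2t\,A_0\wedge A_2+t^2A_1\wedge A_2 ,
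\]
so the $A_i$ are collinear. Hence $\dot f=\dot pE$ and $DE=0$, where $p$ is a real cubic with
$p(0)=0$. This system for $(f,E)$ is also solved by $(\sigma\circ p,\dot\sigma\circ p)$,
where $\sigma$ is the geodesic with initial velocity $E(0)$. Therefore $f=\sigma\circ p$,
which is \eqref{eq:flat}. Conversely, for such a curve
\[
 \Log_{f(s)}f(t)=(p(t)-p(s))\,\dot\sigma(p(s))
\]
when $|t-s|$ is small. This is cubic in $t$, so (3) holds.

(b) Choose the lift that starts at the identity. The fields $v$ and $a$ correspond to $Z$ and
$\dot Z$. By \eqref{eq:oneill}, $[Z,\dot Z]=0$, and differentiation gives $[Z,\ddot Z]=0$.
So $b$ corresponds to $\ddot Z$, and $Db$ to $Z^{(3)}$. Thus $Z=A_0+tA_1+t^2A_2$, and
\[
 0=[Z,\dot Z]=[A_0,A_1]+2t[A_0,A_2]+t^2[A_1,A_2].
\]
The $A_i$ commute, so $\tilde f(t)=\exp P(t)$ with $P(t)=\int_0^tZ$. This is
\eqref{eq:flat}. Conversely, for such a curve $f(t)=\exp(P(s))\exp(P(t)-P(s))H$. For small
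$|t-s|$, the vector $\Log_{f(s)}f(t)$ is therefore a fixed linear image of $P(t)-P(s)$, and
(3) holds.
\end{proof}

On $St(n,r)$ with the canonical metric, the curves that are reproduced exactly are thus
\[
 f(t)=\exp(tX_1+t^2X_2+t^3X_3)\,U ,
\]
where the $X_i\in\R^{n\times n}$ are commuting skew-symmetric matrices with
$(I_n-UU^T)X_i(I_n-UU^T)=0$.

\subsection{Replacing the exponential by a retraction}
A retraction is a smooth map $(q,X)\mapsto\Ret_q(X)\in\M$, defined near the zero section of
$T\M$, with $\Ret_q(0)=q$ and $d(\Ret_q)_0=\mathrm{id}$. Let $e_k^{\Ret}$ be the error of the
cubic method with $\Ret_q$ and $\Ret_q^{-1}$ in place of $\Exp_q$ and $\Log_q$.

\begin{theorem}\label{thm:ret}
We have $e_k^{\Ret}(f)=o(k^{-4})$ for every Riemannian cubic $f:[0,1]\to\M$ if and only if
$\Ret_q(X)=\Exp_q(X)+\Oh(|X|^5)$ at every $q\in\M$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:sat}(i) uses only the defining properties of a retraction.
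Hence $k^4e_k^{\Ret}(f)\to\|N_4^{\Ret}f\|_{L^\infty}/384$ for smooth $f$, where $N_4^{\Ret}$
is defined with the inverse retraction. Let $\Phi_l$ be the $l$th derivative of
$\Ret_q^{-1}\circ\Exp_q$ at the origin, with $q=f(s)$. Then $\Phi_1$ is the identity. By the
chain rule and Lemma \ref{lem:N},
\[
 N_4^{\Ret}f=N_4f+4\Phi_2(v,b)+3\Phi_2(a,a)+6\Phi_3(v,v,a)+\Phi_4(v,v,v,v).
\]
If $\Phi_2$, $\Phi_3$ and $\Phi_4$ vanish, the two operators agree.

Conversely, Riemannian cubics with arbitrary initial values $(q,v,a,b)$ exist for a short
time. A linear change of time moves them to $[0,1]$ and multiplies all terms above by the
same positive factor. So the sum of the last four terms must vanish for all $v,a,b$. Taking
$v=0$ gives $\Phi_2=0$. Taking $a=0$ then gives $\Phi_4=0$, and $\Phi_3=0$ follows.
\end{proof}

\begin{remark}
For $n>r$, the polar, QR and Cayley retractions on $St(n,r)$ all fail this test. Consider a
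tangent vector of length $\zeta$ that moves one column of $U$ in a direction orthogonal to
all columns. The exponential turns this column by the angle $\zeta$. The first two
retractions turn it by $\arctan\zeta$, and the third by $2\arctan(\zeta/2)$. The test is
passed if the matrix exponential in the canonical geodesic formula is replaced by the Pad\'e
approximant
\[
 \bigl(I_n-\tfrac12X+\tfrac1{12}X^2\bigr)^{-1}\bigl(I_n+\tfrac12X+\tfrac1{12}X^2\bigr)
 =\exp(X)+\Oh(|X|^5),
\]
which is orthogonal for skew-symmetric $X$.
\end{remark}

\section{An example}\label{sec:ex}
On the unit sphere $St(3,1)$, consider the circle of latitude
\[
 f(t)=(\sin\phi\cos t,\ \sin\phi\sin t,\ \cos\phi),\qquad0<\phi<\pi/2,
\]
and set $\mu=\sin^2\phi$. The distance $\varrho$ from $f(0)$ to $f(t)$ satisfies
$\sin(\varrho/2)=\sin\phi\,|\sin(t/2)|$. The component of $\Log_{f(0)}f(t)$ along
$\dot f(0)$ is odd in $t$. The orthogonal component is
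\[
 \cot\phi\;\varrho\tan\frac\varrho2
 =\sin\phi\cos\phi\Bigl(\frac{t^2}{2!}-(1-2\mu)\frac{t^4}{4!}
 +(1-10\mu+12\mu^2)\frac{t^6}{6!}+\cdots\Bigr).
\]
The normal derivatives of even order can be read off from this series.

\emph{Cubic interpolation.} Theorem \ref{thm:sat} gives $k^4e_k\to|\sin4\phi|/1536$. The
limit vanishes for $\phi=\pi/4$, which is indeed the critical latitude of
$2L_2f=\mu(1-\mu)$. For this circle, $Wf=2|a|^2v$ has norm $2^{-3/2}$. By \eqref{eq:five},
the method with $\theta=1$ satisfies $k^5e_k\to2^{-3/2}\beta_1\approx4.63\cdot10^{-4}$.

\emph{Quintic interpolation.} For $m=3$, the error is $o(k^{-6})$ exactly if
$\mu=(5\pm\sqrt{13})/12$. In agreement with Theorem \ref{thm:var}, these are the critical
points of $2L_3f=\mu(1-\mu)(1-4\mu)$. The usual Riemannian quintics \cite{CSC} are the
critical curves of $\int|b|^2$. Here $|b|^2=\mu(1-\mu)^2$, so one of our circles can be such
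a quintic only if $\mu=1/3$. The two classes of curves are therefore different.

\section{Conclusions and final remarks}\label{sec:concl}
Hermite interpolation in normal coordinates solves an Euler--Lagrange equation with a frozen
base point. Its saturation class in degree $2m-1$ consists of the critical curves of the
Lagrangian \eqref{eq:L}. In degree three this Lagrangian is half the squared acceleration, so
that the tangent space approach and the variational approach agree to one order more than
their common order of accuracy. The remaining discrepancy and the asymmetry of the method are
governed by the same curvature expression \eqref{eq:W}.

The error expansions are asymptotic and assume that the exponential, the logarithm and its
differentials are evaluated exactly. The inverse theorem is proved for uniform sample plans.
The fifth-order theory is developed for the cubic method only, and Theorem \ref{thm:gap} is
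not claimed beyond the two classes of manifolds named there.

\appendix
\section{The first normal derivatives and Lagrangians}\label{app}
\begin{proof}[Proof of Lemma \ref{lem:N}]
Let $X(s,t)=\Log_{f(s)}f(t)$. In a parallel frame along $s\mapsto f(s)$, differentiation
along the diagonal gives
\begin{equation}\label{eq:rec}
 D(N_jf)=N_{j+1}f+\partial_t^jD_sX\big|_{t=s}.
\end{equation}
We work at $s=0$ and write $x=X(0,t)=tv+\Oh(t^2)$, with $t\ne0$ small.

The geodesics $\rho\mapsto\Exp_{f(s)}(\rho X(s,t))$ all end at $f(t)$. Their variation field
at $s=0$ is a Jacobi field $J$ with $J(0)=v$, $J(1)=0$ and $J'(0)=D_sX$. In a parallel frame
along the geodesic, $J''+R_\rho J=0$, where
\[
 R_\rho=R(\cdot,x)x+\rho\,(\nabla_xR)(\cdot,x)x+\Oh(t^4),\qquad R_\rho x=0 .
\]
Put $\hat v=v-x/t=\Oh(t)$, so that $R_\rho v=R_\rho\hat v$. The field $Y=J-(1-\rho)v$
vanishes at both ends and solves
\[
 -Y''=R_\rho Y+(1-\rho)R_\rho\hat v .
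\]
As $R_\rho=\Oh(t^2)$, it follows that $Y=\Oh(t^3)$. From
$Y'(0)=-\int_0^1(1-\rho)Y''d\rho$, we obtain
\[
 D_sX=-v+\tfrac13R(v,x)x+\tfrac1{12}(\nabla_xR)(v,x)x+\Oh(t^5).
\]
In particular, $D_sX=-v+\Oh(t^3)$. Since $N_1f=v$, formula \eqref{eq:rec} yields $N_2f=a$ and
$N_3f=b$. Inserting $x=tv+\frac12t^2a+\frac16t^3b+\Oh(t^4)$ now gives
\begin{align*}
 R(v,x)x&=\tfrac12t^3R(v,a)v+t^4\bigl(\tfrac14R(v,a)a+\tfrac16R(v,b)v\bigr)+\Oh(t^5),\\
 (\nabla_xR)(v,x)x&=\tfrac12t^4(\nabla_vR)(v,a)v+\Oh(t^5).
\end{align*}
Therefore
\begin{equation}\label{eq:DX}
 D_sX=-v+\frac{t^3}{3!}R(v,a)v+\frac{t^4}{4!}Wf+\Oh(t^5).
\end{equation}
The formulas for $N_4f$ and $N_5f$ follow from \eqref{eq:rec} with $j=3$ and $j=4$. The last
two terms of \eqref{eq:W} are orthogonal to $v$ by the skew-symmetry of $R$ and $\nabla R$.
Hence $\langle Wf,v\rangle=2\langle R(v,a)a,v\rangle=2\kappa$.
\end{proof}

\begin{proof}[Computation of $L_2$ and $L_3$]
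Let $Q(s,t)=\frac12\dist(f(s),f(t))^2$, and let $Q_{i,j}$ be the restriction of
$\partial_s^i\partial_t^jQ$ to the diagonal. Then $L_mf=-\frac12Q_{m,m}$. From
$\partial_sQ=-\langle X,v(s)\rangle$, we get
\[
 \partial_s^2Q=-\langle D_sX,v(s)\rangle-\langle X,a(s)\rangle .
\]
By \eqref{eq:DX} and Lemma \ref{lem:N},
\[
 Q_{2,2}=-|a|^2,\qquad Q_{2,3}=-\langle a,b\rangle,\qquad
 Q_{2,4}=-\langle Db,a\rangle-3\kappa .
\]
Finally, $Q_{3,3}=\frac{d}{dt}Q_{2,3}-Q_{2,4}=-|b|^2+3\kappa$. This gives both formulas in
Theorem \ref{thm:var}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CSC} M.~Camarinha, F.~Silva Leite and P.~Crouch, \emph{Splines of class $C^k$ on
non-Euclidean spaces}, IMA J. Math. Control Inform. 12 (1995), 399--410.
\bibitem{CE} J.~Cheeger and D.~G.~Ebin, \emph{Comparison Theorems in Riemannian Geometry},
North-Holland, 1975.
\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz, \emph{Constructive Approximation}, Springer,
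1993.
\bibitem{EAS} A.~Edelman, T.~A.~Arias and S.~T.~Smith, \emph{The geometry of algorithms with
orthogonality constraints}, SIAM J. Matrix Anal. Appl. 20 (1998), 303--353.
\bibitem{Gaier} D.~Gaier, \emph{Saturation bei Spline-Approximation und Quadratur}, Numer.
Math. 16 (1970), 129--140.
\bibitem{GGP} R.~Giamb\`o, F.~Giannoni and P.~Piccione, \emph{An analytical theory for
Riemannian cubic polynomials}, IMA J. Math. Control Inform. 19 (2002), 445--460.
\bibitem{HW} H.~Hardering and B.~Wirth, \emph{Quartic $L^p$-convergence of cubic Riemannian
splines}, arXiv:2012.08289.
\bibitem{JVVV} S.~Jacobsson, R.~Vandebril, J.~Van der Veken and N.~Vannieuwenhoven,
\emph{Approximating maps into manifolds with lower curvature bounds}, arXiv:2403.16785.
\bibitem{JZ} R.~Jensen and R.~Zimmermann, \emph{Conditioning and interpolation error bounds
for second-order Stiefel retractions with closed-form inverses}, arXiv:2608.28073.
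\bibitem{KP} I.~G.~Kang and F.~C.~Park, \emph{Cubic spline algorithms for orientation
interpolation}, Internat. J. Numer. Methods Engrg. 46 (1999), 45--64.
\bibitem{N} L.~Noakes, \emph{Nearly geodesic Riemannian cubics in $SO(3)$}, arXiv:1104.2397.
\bibitem{NHP} L.~Noakes, G.~Heinzinger and B.~Paden, \emph{Cubic splines on curved spaces},
IMA J. Math. Control Inform. 6 (1989), 465--473.
\bibitem{PR} F.~C.~Park and B.~Ravani, \emph{Smooth invariant interpolation of rotations},
ACM Trans. Graph. 16 (1997), 277--295.
\bibitem{SK} A.~S\'eguin and D.~Kressner, \emph{Hermite interpolation with retractions on
manifolds}, arXiv:2212.12259.
\bibitem{Synge} J.~L.~Synge, \emph{Relativity: The General Theory}, North-Holland, 1960.
\bibitem{ZN} E.~Zhang and L.~Noakes, \emph{The cubic de Casteljau construction and Riemannian
cubics}, Comput. Aided Geom. Design 75 (2019).
\bibitem{Z} R.~Zimmermann, \emph{Hermite interpolation and data processing errors on
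Riemannian matrix manifolds}, arXiv:1908.05875.
\end{thebibliography}
\end{document}
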